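\documentclass{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tb}{\tilde{\mathbf{b}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Exponential Convergence of Fictitious Play in Regular Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Swenson and Kar showed that continuous-time fictitious play (FP) in a regular potential game approaches equilibrium at rate $e^{-t}$ from almost every starting point, with a constant that depends only on the game and that point. Their argument imports two substantial results, on convergence to pure equilibria and on uniqueness of solutions. This paper gives a short, self-contained proof of the full theorem. One quadratic form shows that a process with a mixed limit eventually keeps some player indifferent forever. Liouville's formula for the smooth logit dynamics, together with a factorization of the payoff differences, shows that from almost every starting point such ties occur only at isolated times.
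\end{abstract}

\begin{IEEEkeywords}
Game theory, Fictitious play, Best-response dynamics, Potential games, Regular equilibria, Convergence rate
\end{IEEEkeywords}

\section{Introduction}
When a learning rule is used to steer a group of agents to a Nash equilibrium (NE), one wants to know how soon they will get close. A basic test case is \emph{fictitious play} (FP) \cite{Brown}, in which every player continually moves toward a best response to the others. A basic setting is that of \emph{potential games} \cite{MS}, in which one function records the incentives of all players.

Harris \cite{Harris} proved an exponential rate for continuous-time FP in zero-sum games and conjectured one for weighted potential games. Swenson and Kar \cite[Theorem 8]{SK} proved that in a \emph{regular} potential game, for almost every initial condition $x_0$, all FP processes from $x_0$ satisfy $d(\vx(t),\NE)\le c(\Gamma,x_0)e^{-t}$. Their hypothesis holds for almost all potential games \cite{SMKreg}. More recently, Ghosh \cite{Ghosh} obtained an exponential rate for quadratic potentials that are strongly concave in each player's action, a class that does not include mixed extensions of finite games.

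The difficulty is that a process can arrive at a mixed equilibrium, wait as long as it likes, and then leave. One must show that the initial conditions permitting this form a null set. In \cite{SK} that step is quoted from Swenson, Murray and Kar \cite{SMK}, which is the closest earlier work and the only earlier treatment of the step that we know. There, the discontinuous dynamics are shown not to concentrate volume in finite time \cite[Section 5.1]{SMK}. Mixed equilibria are handled by a nonlinear projection onto a lower-dimensional game and two inequalities for the potential \cite[Section 4]{SMK}.

We give a simpler proof of the theorem of \cite{SK}, for every regular potential game and without quoting any result of \cite{SK,SMK,SMKreg}. It has three steps.
\begin{enumerate}
\item A quadratic form in the payoff differences treats all mixed equilibria at once, whether interior or not (Lemma \ref{lem_limit}). No projection is needed.
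\item The volume estimate is made for a smooth ODE, where it is the classical formula of Liouville. A limit of its solutions is \emph{one} FP process that avoids a small bad set (Lemma \ref{lem_avoid}). No volume is ever transported by the discontinuous dynamics.
\item That one process controls all others with the same initial condition, because the polynomial that triggers a switch does not involve the players who switch (Lemma \ref{lem_unique}). No transversality is needed.
\end{enumerate}

The plan of playing finite-time arrival against a volume bound, outside an exceptional set of codimension two, comes from \cite{SMK}. So does the use of a square-root differential inequality. The hitting estimate in step 2 is the avoidance argument of Aizenman \cite{Aizenman}, and Robinson and Sadowski \cite{RS} used avoidance to obtain almost-everywhere uniqueness of fluid trajectories. That smoothed best-response dynamics contract volume is also known; see \cite{BH}.

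Section \ref{sec_prelims} fixes notation, and Section \ref{sec_regular} unpacks the definition of regularity. The three steps are carried out in Section \ref{sec_FP} and combined in Section \ref{sec_main}. Section \ref{sec_conclusions} closes with a summary.

\section{Preliminaries} \label{sec_prelims}
\subsection{Notation}
A game $\Gamma$ has players $i=1,\ldots,N$, action sets $Y_i=\{y_i^1,\ldots,y_i^{K_i}\}$ and utilities $u_i$. It is a \emph{potential game} if there is a function $u$ on $\prod_i Y_i$ such that, for each $i$, the difference $u_i-u$ does not depend on the action of player $i$. All games below are potential games.

As in \cite{SK}, a mixed strategy $x_i$ is recorded by the probabilities of $y_i^2,\ldots,y_i^{K_i}$. It lies in a simplex $X_i\subset\R^{K_i-1}$, whose vertices we identify with the actions. Put
\[
X:=X_1\times\cdots\times X_N\subset\R^\kappa,\qquad \kappa:=\sum_i (K_i-1),
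\]
and let $M$ be the diameter of $X$. We regard $\R^{K_i-1}$ as a subspace of $\R^\kappa$, called \emph{block} $i$. The index $i$ always denotes a player, while $j,k\in\{1,\ldots,\kappa\}$ denote single coordinates. Relabeling actions is an affine change of coordinates. ``Almost every initial condition'' refers to Lebesgue measure $\calL^\kappa$.

The expected value of $u$ is a polynomial $U$ on $\R^\kappa$ that is affine in each block. Hence
\[
\langle\nabla U(x),b-x\rangle=\sum_i\big(U(b_i,x_{-i})-U(x)\big),
\]
and the set of joint best responses to $x\in X$ is
\begin{equation}\label{eq_BR}
\BR(x)=\prod_i\BR_i(x_{-i})=\arg\max_{b\in X}\,\langle\nabla U(x),b\rangle .
\end{equation}
The set of equilibria, $\NE:=\{x\in X:x\in\BR(x)\}$, is the zero set in $X$ of the continuous function
\[
G(x):=\max_{b\in X}\,\langle\nabla U(x),b-x\rangle\ge0 .
\]

A \emph{payoff difference} of player $i$ is a polynomial
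\[
U(y,x_{-i})-U(y',x_{-i})=\partial_{y-y'}U(x),\qquad y,y'\in Y_i,
\]
where $\partial_v$ is the derivative in direction $v$. These polynomials do not depend on $x_i$, and their signs determine $\BR_i$. Each partial derivative $\partial_jU$ is a payoff difference. We call a polynomial \emph{nonzero} if it does not vanish identically.

\subsection{Fictitious Play}
\begin{mydef}
An \emph{FP process} from $x_0\in X$ is a locally absolutely continuous map $\vx:[0,\infty)\to X$ with $\vx(0)=x_0$ such that $\vb(t):=\vx(t)+\dot\vx(t)$ belongs to $\BR(\vx(t))$ for almost every $t$.\footnote{In \cite{SK} time runs over $\R$. Negative times add nothing to Theorem \ref{thm_main}, since the constant found there is at least $M$.}
\end{mydef}
Every FP process is $M$-Lipschitz and satisfies
\begin{equation}\label{eq_integral}
e^t\vx(t)=e^s\vx(s)+\int_s^t e^\theta\,\vb(\theta)\,d\theta\qquad(s,t\ge0).
\end{equation}

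\section{Regular Potential Games} \label{sec_regular}
Regularity is due to Harsanyi \cite{Harsanyi}; we use the now standard form of van Damme \cite{vD}. Whenever an equilibrium $x^*$ is under discussion, we label the actions so that every $y_i^1$ has positive probability at $x^*$, and we put
\[
S:=\{j:x_j^*>0\},\qquad H:=\big(\partial_j\partial_kU(x^*)\big)_{j,k\in S}.
\]
Thus $x^*$ is pure exactly when $S$ is empty.

\begin{mydef}
The equilibrium $x^*$ is \emph{regular} if the map $F(x):=(x_j\,\partial_jU(x))_{j=1}^\kappa$ has an invertible Jacobian at $x^*$. The game is \emph{regular} if each of its equilibria is.\footnote{In \cite[Definition 12]{SMKreg} (arXiv numbering) the components of $F$ that belong to player $i$ are also multiplied by the probability of $y_i^1$. Since $F(x^*)=0$, this only rescales rows of the Jacobian by positive numbers.}
\end{mydef}

\begin{lemma}\label{lem_regular}
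A regular equilibrium $x^*$ is isolated in $\NE$, and its matrix $H$ is invertible. Moreover, $\partial_jU(x^*)=0$ for $j\in S$ and $\partial_jU(x^*)<0$ for $j\notin S$.
\end{lemma}
These facts are known \cite{vD,SMKreg} and take only a few lines.
\begin{proof}
Each $y_i^1$ is a best response at $x^*$, so $\partial_jU(x^*)\le0$, with equality for $j\in S$. Row $j$ of the Jacobian of $F$ at $x^*$ is therefore $x_j^*\nabla\partial_jU(x^*)$ if $j\in S$, and $\partial_jU(x^*)$ times the $j$-th unit vector otherwise. The determinant is
\[
\det H\;\prod_{j\in S}x_j^*\;\prod_{j\notin S}\partial_jU(x^*),
\]
so none of these factors is zero. Every equilibrium near $x^*$ also uses all the $y_i^1$ and is thus a zero of $F$. By the inverse function theorem, $x^*$ is the only zero nearby.
\end{proof}

\section{Fictitious Play in Regular Potential Games} \label{sec_FP}
\subsection{A Mixed Limit Forces a Permanent Tie}
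\begin{lemma}\label{lem_limit}
In a regular potential game, every FP process $\vx$ converges to an equilibrium $x^*$, and $\partial_jU(\vx(t))=0$ for all $j\in S$ and all sufficiently large $t$.
\end{lemma}
\begin{proof}
Convergence is the usual Lyapunov argument (cf.\ \cite{BHS}). We have $\frac{d}{dt}U(\vx)=G(\vx)\ge0$ almost everywhere, so $G(\vx(t))$ is integrable on $[0,\infty)$. Being uniformly continuous, it tends to $0$. The limit set of $\vx$ is thus a connected subset of $\NE$, hence a single point $x^*$ by Lemma \ref{lem_regular}.

Suppose $S\ne\emptyset$, and identify $\R^S$ with a coordinate subspace of $\R^\kappa$. Put
\[
p(t):=\big(\partial_jU(\vx(t))\big)_{j\in S},\qquad v(t):=\vb(t)-x^*,
\]
and note that $p(t)\to0$. The following relations hold for almost every large $t$. For $j\notin S$ we have $\partial_jU(\vx)<0$, so $\vb_j=0$. Hence $v\in\R^S$. Since $v$ is bounded and $\dot\vx=v+o(1)$, the chain rule gives
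\[
\dot p=Hv+o(1).
\]
Choose $\rho>0$ so that $x^*+w\in X$ for all $w\in\R^S$ with $\|w\|\le\rho$. Comparing $\vb$ with these points in \eqref{eq_BR} gives $\langle p,v\rangle\ge\rho\|p\|$. As $H$ is symmetric, the function
\[
W:=-\langle p,H^{-1}p\rangle
\]
therefore satisfies
\begin{equation}\label{eq_W}
\dot W=-2\langle p,v\rangle+o(1)\|p\|\le-\rho\|p\| .
\end{equation}
So $W$ is eventually nonincreasing with limit $0$, and then $0\le W\le\|H^{-1}\|\,\|p\|^2$. By \eqref{eq_W}, $\sqrt W$ decreases at rate at least $\frac{\rho}{2}\|H^{-1}\|^{-1/2}$ while it is positive. Thus $W=0$ from some time on. After that time \eqref{eq_W} and continuity force $p=0$.
\end{proof}

\subsection{Ties Are Almost Always Isolated}
This subsection does not use regularity. Factor all nonzero payoff differences into irreducible real polynomials. Let $\calF$ be the finite set of nonconstant factors, counted once up to scalar multiples, and put
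\begin{align*}
Z&:=\{x\in X:\text{at least one }f\in\calF\text{ vanishes at }x\},\\
B&:=\{x\in X:\text{at least two }f\in\calF\text{ vanish at }x\},\\
D&:=\{v\in\R^\kappa:\partial_vU\equiv0\}.
\end{align*}
So $Z$ is the set where some nonzero payoff difference vanishes. The subspace $D$ accounts for duplicate actions (see Remark \ref{rem_duplicates}). We record three elementary facts.

(a) \emph{The map $\nabla U$ and all $f\in\calF$ are invariant under translation by $D$. A factor of a nonzero payoff difference of player $i$ does not depend on $x_i$.} Indeed, degrees in any one linear coordinate add under multiplication. So if a nonzero polynomial is constant in some direction, then so are its factors.

(b) \emph{If no nonzero payoff difference of player $i$ vanishes at $x$, then any two points of $\BR_i(x_{-i})$ differ by a vector in $D$.} Indeed, two pure best responses $y,y'$ satisfy $\partial_{y-y'}U(x)=0$, and hence $\partial_{y-y'}U\equiv0$.

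(c) \emph{The set $Z$ is $\calL^\kappa$-null, and $B$ has zero $(\kappa-1)$-dimensional Hausdorff measure.} This is the standard fact that one nonzero polynomial vanishes in codimension at least one, and two coprime polynomials vanish together in codimension at least two.\footnote{Here is a direct proof. Each zero of $f\in\calF$ lies in a set $\{h=0,\ \partial_jh\ne0\}$, where $h$ is $f$ or one of its iterated partial derivatives. Such a set is a countable union of Lipschitz graphs over the coordinates other than $x_j$, so it is $\calL^\kappa$-null. If $g\in\calF\setminus\{f\}$, then by Gauss's lemma $f$ and $g$ are coprime as polynomials in $x_j$ over the rational functions of the other coordinates. Clearing denominators in B\'ezout's identity gives a nonzero polynomial $R_j$, free of $x_j$, that vanishes on $\{f=g=0\}$. The part of $\{f=g=0\}$ on each graph is thus a Lipschitz image of a subset of the $\calL^{\kappa-1}$-null set $\{R_j=0\}$. If $\kappa\le1$, then $B$ is empty.}

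\begin{lemma}\label{lem_avoid}
Let $T>0$. From almost every $x_0\in X$ there is an FP process that avoids $B$ during $[0,T]$.
\end{lemma}
\begin{proof}
\emph{Smoothing.} Let $\beta_n:\R^\kappa\to X$ be the logit response, in which player $i$ gives action $y$ a probability proportional to $\exp(nU(y,x_{-i}))$. An action that falls short of the best by $a$ has probability at most $e^{-na}$, and $ae^{-na}\le1/n$. Hence
\begin{equation}\label{eq_logit}
\langle\nabla U(x),\beta_n(x)-x\rangle\ge G(x)-\kappa/n .
\end{equation}
Let $\vx^n$ solve the smooth equation $\dot x=\beta_n(x)-x$ from $x_0\in X$. It satisfies \eqref{eq_integral} with $\beta_n(\vx^n)$ in place of $\vb$, so
\begin{equation}\label{eq_average}
\frac{e^t\vx^n(t)-e^s\vx^n(s)}{e^t-e^s}\in X\qquad(0\le s<t).
\end{equation}
In particular, $\vx^n$ stays in $X$ and is $M$-Lipschitz.

By the Arzel\`a--Ascoli theorem, every subsequence of $(\vx^n)$ has a locally uniform limit point $\vx$. Any such $\vx$ is an FP process. Indeed, it inherits \eqref{eq_average}, so $\vb:=\vx+\dot\vx\in X$ almost everywhere. Integrating \eqref{eq_logit} along $\vx^n$ and passing to the limit gives
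\[
\int_0^t\langle\nabla U(\vx),\vb-\vx\rangle=U(\vx(t))-U(x_0)\ge\int_0^tG(\vx).
\]
So $\vb$ attains the maximum defining $G(\vx)$ almost everywhere.

\emph{Volume.} Block $i$ of $\beta_n$ does not depend on $x_i$, so the field $\beta_n(x)-x$ has divergence $-\kappa$. By Liouville's formula, for each Borel set $A$,
\[
\calL^\kappa\{x_0\in X:\vx^n(t)\in A\}\le e^{\kappa t}\calL^\kappa(A).
\]
Suppose $\vx^n$ meets a given open ball of radius $r\le1$ during $[0,T]$. Then, during $[0,T+1]$, it spends time at least $r$ in the concentric ball $A$ of radius $(1+M)r$. By Fubini's theorem, the set of such $x_0$ has measure at most
\begin{equation}\label{eq_ball}
\frac1r\int_0^{T+1}e^{\kappa t}\calL^\kappa(A)\,dt=Cr^{\kappa-1},
\end{equation}
where $C$ depends only on $\kappa$, $M$ and $T$.

Given $\delta\in(0,1)$, use (c) to cover $B$ by countably many open balls with radii $r_m\le1$ and $\sum_m r_m^{\kappa-1}<\delta$. Let $O$ be their union, and let $E_n$ be the set of $x_0\in X$ for which $\vx^n$ meets $O$ during $[0,T]$. By \eqref{eq_ball}, $\calL^\kappa(E_n)\le C\delta$, so Fatou's lemma gives $\calL^\kappa(\liminf_nE_n)\le C\delta$. If $x_0\notin\liminf_nE_n$, then infinitely many $\vx^n$ avoid the open set $O$ during $[0,T]$. A limit point of these is an FP process that does the same. The exceptional set thus has outer measure at most $C\delta$, and $\delta$ was arbitrary.
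\end{proof}

\begin{lemma}\label{lem_unique}
Let $\vx$ be an FP process from $x_0\notin Z$ that avoids $B$ during $[0,T]$. Then\\
(i) $\vx(t)\in Z$ for only finitely many $t\in[0,T]$;\\
(ii) every FP process $\tx$ from $x_0$ satisfies $\tx(t)-\vx(t)\in D$ for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
Both parts follow from one formula. Let $\tx$ be any FP process, and suppose that $z:=\tx(s)\notin B$ is a zero of $f\in\calF$. We claim that for any $b\in\BR(z)$,
\begin{equation}\label{eq_formula}
f(\tx(t))=f\big(b+e^{s-t}(z-b)\big)
\end{equation}
for all $t\ge0$ near $s$, on either side.

Let $L:=\{v:\partial_vf\equiv0\}$, a subspace that contains $D$ by (a). Consider a player $i$. If $f$ divides one of her nonzero payoff differences, then $L$ contains all of block $i$, by (a). If not, then none of her nonzero payoff differences vanishes at $z$, because $z\notin B$. In that case $\BR_i$ is constant near $z$, and it lies in $b_i+D$ by (b). Together the two cases give $\BR(x)\subset b+L$ for all $x\in X$ near $z$. By \eqref{eq_integral}, $\tx(t)\in b+e^{s-t}(z-b)+L$ for $t$ near $s$, which proves \eqref{eq_formula}.

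(i) Suppose that for some $f\in\calF$ the zeros of $f(\vx(t))$ in $[0,T]$ have an accumulation point, and let $s$ be the first one. Then $f(\vx(s))=0$, and $s>0$ because $x_0\notin Z$. By \eqref{eq_formula}, $f(\vx(t))$ is real analytic near $s$, so it vanishes on a whole neighborhood of $s$. This contradicts the choice of $s$.

(ii) Let $s\le T$ be the largest time such that $\tx-\vx\in D$ on $[0,s]$, and suppose $s<T$. By (a), the points $\vx(s)$ and $\tx(s)$ have the same best responses and give the same value to each $f\in\calF$. In particular, $\tx(s)\notin B$. If the common value of $f$ is zero, apply \eqref{eq_formula} to both processes with the same $b$; by (a), $f(\tx(t))=f(\vx(t))$ near $s$. If it is not zero, these two functions have the same sign near $s$ by continuity.

Hence each payoff difference has the same sign at $\tx(t)$ as at $\vx(t)$, and $\BR(\tx(t))=\BR(\vx(t))$, for $t$ near $s$. By (i) and (b), the responses $\tb$ and $\vb$ of the two processes differ by a vector in $D$ for almost every such $t$. Now \eqref{eq_integral} shows that $\tx-\vx\in D$ for a while after $s$, a contradiction.
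\end{proof}

\section{Main Result} \label{sec_main}
\begin{theorem}[Swenson and Kar \cite{SK}]\label{thm_main}
In a regular potential game $\Gamma$, almost every $x_0\in X$ admits a constant $c=c(\Gamma,x_0)$ such that all FP processes $\vx$ from $x_0$ satisfy
\begin{equation}\label{eq_rate}
d(\vx(t),\NE)\le ce^{-t}\qquad(t\ge0).
\end{equation}
\end{theorem}
\begin{proof}
Almost every $x_0$ lies outside $Z$ and satisfies the conclusion of Lemma \ref{lem_avoid} for all $T=1,2,\ldots$. Fix such an $x_0$. By Lemma \ref{lem_unique} and (a), every FP process from $x_0$ lies in $Z$ at only finitely many times in each bounded interval, and the set $\BR(\vx(t))$ is the same for all these processes at each time $t$.

Take one of them, $\vx$, and let $x^*$ be its limit. Suppose there is a $j\in S$. The payoff difference $\partial_jU$ is nonzero because $H$ is invertible. Lemma \ref{lem_limit} then puts $\vx(t)$ in $Z$ for all large $t$, which is impossible. So $S=\emptyset$ and $x^*=0$. By Lemma \ref{lem_regular}, all $\partial_jU$ are negative near $x^*$. Hence there is a $\tau\ge0$ with
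\[
\BR(\vx(t))=\{x^*\}\qquad(t\ge\tau).
\]
The same $x^*$ and $\tau$ serve for every process from $x_0$. By \eqref{eq_integral}, each of them satisfies $\vx(t)-x^*=e^{\tau-t}(\vx(\tau)-x^*)$ for $t\ge\tau$. Since $\|\vx(t)-x^*\|\le M$ at all times, \eqref{eq_rate} holds with $c=Me^\tau$.
\end{proof}

\begin{remark}\label{rem_duplicates}
The subspace $D$ cannot be dropped from Lemma \ref{lem_unique}, even in a regular game. Let two players share the payoff matrix
\[
\begin{pmatrix}3&0\\2&1\\2&1\end{pmatrix}.
\]
The first column is strictly dominant, so the only equilibrium is the top left entry. It is strict, hence regular. While the second column has probability above $1/2$, the row player may move toward any mixture of the last two rows. Forward solutions are thus non-unique from a set of positive measure, and the uniqueness statement quoted in \cite[Theorem 7(ii)]{SK} should be read modulo duplicate actions. The proof above covers such games.
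\end{remark}

\begin{remark}
The proof applies unchanged to regular weighted potential games, since positive weights preserve $\BR$ and only rescale the components of $F$. Also, Lemma \ref{lem_limit} alone gives \eqref{eq_rate} for \emph{every} FP process in a regular game if $c$ may depend on the process, as in \cite[Conjecture 25]{Harris}; compare \cite[Section 6]{SMK}. Indeed, eventually $F_j(\vx(t))=0$ for $j\in S$ and $\dot\vx_j=-\vx_j$ for $j\notin S$. So $F(\vx(t))=O(e^{-t})$, while regularity gives $\|x-x^*\|=O(\|F(x)\|)$ near $x^*$.
\end{remark}

\section{Conclusions} \label{sec_conclusions}
The exponential rate of FP in regular potential games follows from comparing two statements about ties. A process with a mixed limit ends in a permanent tie, whereas from almost every initial condition ties between non-duplicate actions occur only at isolated times. The limit is therefore pure, and all processes from that initial condition head straight for it after a common finite time.

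\begin{thebibliography}{99}

\bibitem{Brown}
G.~W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}, T.~C. Koopmans, Ed. New York: Wiley, 1951.

\bibitem{MS}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, pp. 124--143, 1996.

\bibitem{Harris}
C.~Harris, ``On the rate of convergence of continuous-time fictitious play,'' \emph{Games Econ. Behav.}, vol.~22, pp. 238--259, 1998.

\bibitem{SK}
B.~Swenson and S.~Kar, ``On the exponential rate of convergence of fictitious play in potential games,'' in \emph{Proc. Allerton Conf. Communication, Control, and Computing}, 2017, arXiv:1707.08055.

\bibitem{SMKreg}
B.~Swenson, R.~Murray, and S.~Kar, ``Regular potential games,'' \emph{Games Econ. Behav.}, vol.~124, 2020, arXiv:1707.06466.

\bibitem{Ghosh}
A.~Ghosh, ``Continuous best-response dynamics in concave games,'' 2026, arXiv:2612.39751.

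\bibitem{SMK}
B.~Swenson, R.~Murray, and S.~Kar, ``On best-response dynamics in potential games,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018, arXiv:1707.06465.

\bibitem{Aizenman}
M.~Aizenman, ``A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$,'' \emph{Duke Math. J.}, vol.~45, 1978.

\bibitem{RS}
J.~C. Robinson and W.~Sadowski, ``Almost-everywhere uniqueness of Lagrangian trajectories for suitable weak solutions of the three-dimensional Navier--Stokes equations,'' \emph{Nonlinearity}, vol.~22, 2009.

\bibitem{BH}
M.~Bena\"im and M.~W. Hirsch, ``Mixed equilibria and dynamical systems arising from fictitious play in perturbed games,'' \emph{Games Econ. Behav.}, vol.~29, pp. 36--72, 1999.

\bibitem{Harsanyi}
J.~C. Harsanyi, ``Oddness of the number of equilibrium points: A new proof,'' \emph{Int. J. Game Theory}, vol.~2, pp. 235--250, 1973.

\bibitem{vD}
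E.~van Damme, \emph{Stability and Perfection of Nash Equilibria}, 2nd~ed. Berlin: Springer, 1991.

\bibitem{BHS}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol.~44, pp. 328--348, 2005.

\end{thebibliography}
\end{document}
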